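# Average Pooling Can Make the Width That Removes Spurious Valleys Exponential in the Depth of a ReLU Convolutional Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many channels a deep ReLU convolutional network needs in order to have no spurious valleys on any training set of $N\ge3$ samples. We consider one-dimensional networks with $L\ge2$ blocks of convolution and average pooling, a fully connected hidden layer, sufficiently long inputs, and unregularized squared or cross-entropy loss. For non-overlapping convolutions with pooling sizes $q_l\ge2$ and filter sizes at least $\lfloor\log_2 2q_l\rfloor$, the required width is exactly
$$(N-1)\prod_{l=2}^{L}\lfloor\log_2 2q_l\rfloor .$$
This is exponential in depth even for three samples, whereas width $2(N-1)$ suffices without weight sharing. For stride-one convolutions with filter size $k$ and pooling size $q$, we find a sharp transition. If $q\le k$, width $2(N-1)$ suffices at every depth. If $q\ge k+1$ and the first pooling window is large enough, exponential width is necessary. The lower bounds come from explicit worst-case datasets.

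## 1 Introduction

The loss landscape of a convolutional neural network (CNN) is non-convex, and some of its local minima are worse obstacles than others. A local minimum may lie on a plateau with a downhill exit. It may also lie in a *spurious valley*, from which every route to the optimum goes uphill. In fully connected networks, a width proportional to the number $N$ of samples removes all spurious valleys.

Anonymous (n.d.) studies spurious local minima of deep ReLU CNNs with average pooling. That paper compares a local minimum with a second point of equal risk, near which the risk decreases. The argument uses two spare channels in each of two layers and says nothing about a barrier between the two points. The paper also conjectures that CNNs are more prone to spurious minima than fully connected networks.

We ask how far this line of argument can go. Up to what width can the minima be enclosed by barriers, and from what width on is there always a way down? For non-overlapping convolutions whose filters are not too short, we give the exact answer (Theorem 1). For stride-one convolutions after a suitable first block, we show that the answer is exponential in depth precisely when the pooling window is longer than the filter (Theorem 2). In particular, three samples that a one-channel network fits perfectly can trap a network with $2^{L-1}$ channels per layer (Theorem 3).

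Our starting point is the *data split* problem of Anonymous (n.d.): find a neuron that tells samples apart despite limited receptive fields and tied weights. We count the channels that such a neuron must read. Two different pooling windows of size $q$ can always be told apart by reading $\lfloor\log_2 2q\rfloor$ channels, and parity patterns need that many. These costs multiply across layers. We use this to build two inputs that remain distinguishable only while every first-layer channel stays in its own region of parameter space. Fitting a third input requires some channel to leave its region, which raises the risk.

Section 1.1 reviews earlier work and Section 2 fixes the model. Section 3 presents the constructions and the main theorems. Section 4 gives an example and Section 5 concludes. The lemmas are proved in Appendix A.

### 1.1 Related Work

Spurious local minima of fully connected ReLU networks were constructed by Yun et al. (2019) and He et al. (2020), among others. Valleys, however, disappear with width. Venturi et al. (2019) showed that $N$ neurons suffice for one hidden layer, and Sharifnassab et al. (2020) gave lower bounds for shallow ReLU networks. Nguyen (2021) obtained connected sublevel sets for pyramidal leaky-ReLU networks with a first layer of width $N+1$. Lederer (2020) obtained non-increasing paths for sufficiently wide deep networks with general activations.

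For CNNs, Nguyen & Hein (2018) and Nguyen et al. (2019) proved benign landscape properties from the presence of $N$ suitably placed neurons. They assume, among other things, that different samples have different patches. Our datasets have many coinciding patches. Lin et al. (2020) found spurious valleys in wide networks with a sparse output layer, while our last two layers are dense. We know of no earlier result that determines the width threshold of a pooled CNN, or shows it to be unbounded for fixed $N$.

Several ingredients come from other settings:

- Amir et al. (2023) showed that sums of piecewise linear features cannot be injective on multisets. Lemma 1 uses the same cancellation.
- Lemma 2 uses the parity gadget of Cai et al. (1992).
- The shift in Lemma 3 is a basic example of $k$-abelian equivalence (Karhumäki et al., 2013).
- The logarithm in Lemma 5 comes from a standard halving argument; see Frankl & Pach (1983) and Wigderson & Yehudayoff (2016) for bounds of this type.
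- Rebuilding a network in idle units and then switching the output layer, as in Lemma 7, follows Kuditipudi et al. (2019).

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max(0,t)$. Juxtaposition denotes concatenation of strings, and $a^{\times n}$ denotes $n$ copies of $a$. For a binary vector $\mathbf c$, $|\mathbf c|$ is its number of ones.

### 2.2 Convolutional Neural Networks

A network has $L$ *blocks*. Block $l$ applies $T_l$ filters of size $k_l$ with biases, then ReLU, then average pooling over disjoint consecutive windows of size $q_l$. Its output is called *level* $l$, and its output positions are called *cells*. A channel with filter $\mathbf w$ and bias $b$ takes the value
$$\frac1{q_l}\sum_{\mathbf z}\sigma(\mathbf w\cdot\mathbf z+b)\tag{1}$$
on a cell, where $\mathbf z$ runs over the $q_l$ patches of its window. This value depends only on the multiset of those patches. There are two types of block.

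- A *non-overlapping* block has stride $s_l=k_l$ and no padding. We set $r_l=0$.
- A *stride-one* block has $s_l=1$, odd $k_l=2r_l+1$, and $r_l$ zeros of padding at each end.

Let $Q_l=\prod_{j\le l}s_jq_j$, with $Q_0=1$. Inputs have one channel and $PQ_L$ pixels, so level $L$ has $P$ cells. **We assume $P\ge N+1$ throughout.** Level $L$ feeds a fully connected layer of $T_{L+1}$ ReLU neurons, followed by an affine scalar output $o(\mathbf x)$. The network has *width* $T$ if $T_1=\dots=T_{L+1}=T$.

The risk $R(\theta)$ is the mean of $\ell(o(\mathbf x_i),y_i)$ over the training set. The loss is either the squared loss $(o-y)^2$ or the cross-entropy loss $\log(1+\exp o)-yo$ with $y\in\{0,1\}$.

A *spurious valley* is a path component of a sublevel set $\{R\le t\}$ on which the infimum of $R$ exceeds its global infimum. Fix the loss, $P$, and the type, filter size and pooling size of each block. We define $T^*(N)$ as the least integer such that no network of width $T\ge T^*(N)$ has a spurious valley on a training set of at most $N$ samples.

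## 3 Spurious Valleys

We first construct valleys. We then construct descent paths, and finally compare the two bounds.

### 3.1 Construction of Spurious Valleys

#### 3.1.1 Tiles, Keys and Locks

A level-$l$ cell depends on its own $Q_l$ pixels and on $\rho_l=\sum_{j\le l}r_jQ_{j-1}$ further pixels on each side. A *level-$l$ tile* is a string of $Q_l$ pixels whose first and last $\rho_l$ pixels are zero. The all-zero tile is called *blank*.

For a given network, let $F_l(X)$ be the vector of channel values on the cell of a tile $X$, when $X$ is surrounded by zeros on an infinite line. The cell has the same values when $X$ is surrounded by other level-$l$ tiles.

Consider a first-block channel with bias $b$ whose weights sum to $\bar w$. For an integer $j\ge1$, we say that it *holds key $j$* if
$$\big((2j-1)\bar w+b\big)\big((2j+1)\bar w+b\big)<0.\tag{2}$$
This is an open condition. It places the unique zero of $t\mapsto\bar wt+b$ in $(2j-1,2j+1)$, so **each channel holds at most one key**. A network holds a key if one of its first-block channels does.

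**Definition.** A *level-$l$ lock* for a finite nonempty key set $K$ is a pair of level-$l$ tiles $(X^0,X^1)$ with two properties.

- **(a)** Every network, of any widths, that fails to hold some key of $K$ has $F_l(X^0)=F_l(X^1)$.
- **(b)** Some network with at most $|K|$ channels in each of blocks $1,\dots,l$ has a level-$l$ channel that differs on $X^0$ and $X^1$.

We call the network in (b) an *opener*. An affine function of its distinguishing channel recovers the bit $c$ from $X^c$. Level $l$ *has capacity* $C$ if every nonempty set of at most $C$ keys has a level-$l$ lock.

**Assumption 1.** The first block is non-overlapping with $q_1\ge2$, or stride-one with $q_1\ge4k_1-2$.

**Lemma 1.** *Under Assumption 1, level 1 has capacity 1.*

#### 3.1.2 Combining Locks

A parity pattern combines several locks into one that needs all of their keys.

**Lemma 2.** *Let $l\ge2$ and $1\le e\le k_l$. Suppose block $l$ is non-overlapping with $q_l\ge2^{e-1}$, or stride-one with $q_l\ge2^{e-1}(e+k_l-1)$. If level $l-1$ has capacity $C$, then level $l$ has capacity $eC$.*

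A window only one position longer than the filter has no room for this pattern. It can still hide a shift by one position, and that is enough.

**Lemma 3.** *Suppose blocks $l+1,\dots,l+4$ are stride-one with filter size $k$ and pooling size $q\ge k+1$. If level $l$ has capacity $C$, then level $l+4$ has capacity $2C$.*

#### 3.1.3 From Locks to Valleys

We now put $T+1$ keys into a dataset for a network that can hold only $T$ of them.

**Lemma 4.** *Suppose level $L$ has capacity $C$, $N\ge3$, and $1\le T<(N-1)C$. There is a training set of at most $N$ samples, with labels in $\{0,1\}$, such that every network with $T_1=T$ and $T_2,\dots,T_{L+1}\ge T$ has $\inf R=0$ and a spurious valley, for both losses. For the squared loss, the valley contains a local minimum.*

### 3.2 Construction of Descent Paths

#### 3.2.1 Data Split

The following form of data split limits the number of channels that the splitting neuron reads.

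**Lemma 5.** *Let $\mu$ be a nonzero real function on $(\mathbb R^k)^M$ supported on at most $n$ points. There is an affine function $\varphi$, depending on at most $\lfloor\log_2n\rfloor$ of the $M$ coordinates, such that $\sum_{\mathbf z}\mu(\mathbf z)\sigma(\varphi(\mathbf z))\ne0$.*

The function $\mu(\mathbf c)=(-1)^{|\mathbf c|}$ on $\{0,1\}^M$ shows that the bound is sharp.

A network *separates* two inputs if their level-$L$ feature maps differ. An architecture has *separation costs* $D_1,\dots,D_L$, with $D_L=1$, if the following holds for every $l\in[L]$, every network, and every pair that it separates. One can keep at most $D_l$ of its level-$l$ channels and build new blocks $j=l+1,\dots,L$ on them, with at most $D_j$ channels each, so that the pair is still separated. We call the kept and new channels a *separator based at level $l$*.

**Lemma 6.** *Let $d_l=\lfloor\log_22q_l\rfloor$.*

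*(i) Every architecture of Section 2.2 has separation costs $D_l=\prod_{j=l+1}^Ld_j$.*

*(ii) If blocks $2,\dots,L$ are stride-one with $q_l\le k_l$, the architecture has separation costs $D_l=1$.*

#### 3.2.2 Rebuilding the Network

**Lemma 7.** *Suppose the architecture has separation costs $D_l$, and*
$$T_1\ge(N-1)D_1,\qquad T_l\ge2(N-1)D_l\ \ (2\le l\le L),\qquad T_{L+1}\ge2(N-1).$$
*For any training set of at most $N$ samples and any parameters $\theta,\theta^*$, there is a continuous path from $\theta$ along which $R$ is non-increasing and ends at a value at most $R(\theta^*)$. In particular, there are no spurious valleys.*

### 3.3 Main Results and Discussion

**Theorem 1.** *Let $L\ge2$ and $N\ge3$. Suppose all blocks are non-overlapping with $q_l\ge2$, and $k_l\ge\lfloor\log_22q_l\rfloor$ for $l\ge2$. Then*
$$T^*(N)=(N-1)\prod_{l=2}^L\lfloor\log_22q_l\rfloor .$$
*At every smaller width, some training set has a spurious valley, however much the layers after the first are widened.*

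*Proof.* By Lemma 1 and Lemma 2 with $e=d_l$, level $L$ has capacity $D_1=\prod_{l\ge2}d_l$. Lemma 4 gives the lower bound. Since $d_2\ge2$, we have $D_1\ge2D_l\ge2$ for $l\ge2$. Lemmas 6(i) and 7 therefore apply at every width $T\ge(N-1)D_1$. ∎

**Theorem 2.** *Let $L\ge2$ and $N\ge3$, and let Assumption 1 hold. Suppose blocks $2,\dots,L$ are stride-one with filter size $k$ and pooling size $q$.*

*(i) If $q\le k$, then $T^*(N)\le2(N-1)$.*

*(ii) If $q\ge k+1$, then*
$$(N-1)\,2^{\lfloor(L-1)/4\rfloor}\le T^*(N)\le(N-1)\lfloor\log_22q\rfloor^{L-1}.$$

*(iii) If $1\le e\le k$ and $q\ge2^{e-1}(e+k-1)$, then $T^*(N)\ge(N-1)e^{L-1}$.*

*Proof.* The upper bounds follow from Lemmas 6 and 7 as above. For the lower bound in (ii), start from Lemma 1, apply Lemma 3 to successive groups of four blocks, and apply Lemma 2 with $e=1$ to the remaining blocks. For (iii), apply Lemma 2 to each of blocks $2,\dots,L$. Lemma 4 completes both cases. ∎

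With filters of size 3, for example, pooling sizes 2 and 3 give a threshold bounded independently of depth. Pooling size 4 gives an exponential one.

**Remark 1 (weight sharing).** Give each position its own filters and biases, and keep the pooling. If a level-$L$ cell differs on two inputs, trace the difference down through cells to level $l$. One untied channel per block, with a single nonzero weight, carries that difference back up. Thus $D_l=1$. The proof of Lemma 7 does not use sharing, so width $2(N-1)$ removes all spurious valleys. The same argument applies to fully connected networks. This establishes a worst-case form of the conjecture of Anonymous (n.d.), with size measured by width.

**Remark 2 (images).** Theorem 1 holds in any spatial dimension, with $k_l$ and $q_l$ counting the positions in a filter and in a window. Reordering the pixels turns a non-overlapping network into a one-dimensional one. For $2\times2$ filters of stride 2 and $2\times2$ pooling, the threshold is $(N-1)3^{L-1}$.

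**Remark 3 (distinct features do not guarantee a split).** Lemma 3 and Theorem 1 of Anonymous (n.d.) need a further hypothesis, and we do not use them. Take four positive inputs that differ only in two pixels $u,v\in\{1,2\}$, with label 1 exactly when $u\ne v$. Place the pixels so that no receptive field contains both, and attach the affine output directly to the last convolutional layer. Every network then satisfies $o_{11}+o_{22}=o_{12}+o_{21}$, so the constant $1/2$ globally minimizes the squared risk, with value $1/4$. Identity filters and zero output weights realize it with distinct features. Yet the residuals sum to zero on every group of samples sharing a feature value.

## 4 An Example with Three Samples

Take two non-overlapping blocks with $k_l=q_l=2$. Writing pixel values as digits, the locks for keys 1, 2 and 3 are
$$(A^0,A^1)=(2222,1133),\quad(B^0,B^1)=(4444,3355),\quad(E^0,E^1)=(6666,5577).$$
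Put $Y^0=A^0B^0A^1B^1$ and $Y^1=A^0B^1A^1B^0$, and let $M^c$ be $E^c$ followed by twelve zeros. The inputs are $Y^0M^0$, $Y^1M^1$ and $Y^0M^1$, each framed by two blank tiles. Their labels are $0,1,1$.

One channel holding key 3 reveals the label. A network of width two that holds keys 1 and 2 can instead recognize the second input, but it confuses the other two. To acquire key 3, it must first release key 1 or key 2. At that moment all three inputs look the same. Deeper networks give the following result.

**Theorem 3.** *Let $L\ge2$ and $P=4$. Suppose all blocks are non-overlapping with $k_l=q_l=2$, or all are stride-one with $k_l=3$ and $q_l=10$. There are three samples with the following properties for the squared loss.*

1. *A network of width one attains $R=0$.*
2. *The network of width $2^{L-1}$ has a local minimum $\theta$ with $R(\theta)=1/6$.*
3. *Every continuous path from $\theta$ to a smaller risk passes through a network whose three outputs are equal, and there $R\ge2/9$.*

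The proof is in Appendix A.4.

## 5 Conclusion

No function of the sample size alone bounds the width needed to remove spurious valleys from ReLU CNNs with average pooling. Under the conditions of Theorem 1, each block after the first multiplies that width by exactly $\lfloor\log_22q_l\rfloor$. For stride-one blocks, Theorem 2 locates the onset of exponential growth but leaves its exact rate open.

The lower bounds concern designed datasets with exactly repeated patches, and they make no claim about typical data. The inputs are also exponentially long in $L$, as repeated downsampling requires. For non-overlapping blocks with $k_l=q_l=2$ and three inputs of $n=4^{L+1}$ pixels, the threshold is $\sqrt n/2$.

## References

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Anonymous. Spurious local minima provably exist for deep convolutional neural networks. Manuscript under double-blind review, n.d.

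J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 1983.

F. He, B. Wang, and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *ICLR*, 2020.

J. Karhumäki, A. Saarela, and L. Q. Zamboni. On a generalization of Abelian equivalence and complexity of infinite words. *Journal of Combinatorial Theory A*, 2013.

R. Kuditipudi, X. Wang, H. Lee, Y. Zhang, Z. Li, W. Hu, R. Ge, and S. Arora. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

J. Lederer. Optimization landscapes of wide deep neural networks are benign. arXiv:2010.00885, 2020.

D. Lin, R. Sun, and Z. Zhang. On the landscape of one-hidden-layer sparse networks and beyond. arXiv:2009.07439, 2020.

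Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.

Q. Nguyen and M. Hein. Optimization landscape and expressivity of deep CNNs. *ICML*, 2018.

Q. Nguyen, M. C. Mukkamala, and M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. *ICLR*, 2019.

A. Sharifnassab, S. Salehkaleybar, and S. J. Golestani. Bounds on over-parameterization for guaranteed existence of descent paths in shallow ReLU networks. *ICLR*, 2020.

L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *Machine Learning*, 2016.

C. Yun, S. Sra, and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

## A Missing Proofs

### A.1 Proof of Lemma 1

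Fix a key $j$. Put $\alpha=2j-1$, $\gamma=2j$, $\beta=2j+1$, $k=k_1$ and $r=r_1$. Each string below is completed with zeros to length $Q_1$.

For a non-overlapping block, take $X^0=\gamma^{\times2k}$ and $X^1=\alpha^{\times k}\beta^{\times k}$.

For a stride-one block, take
$$X^c=0^{\times r}\,\alpha^{\times(k-1+c)}\,\gamma^{\times(k+1-2c)}\,\beta^{\times(k-1+c)}\,0^{\times r},$$
which has length $4k-2$. Lengthening a constant run of length at least $k-1$ by one letter adds one constant patch to the multiset of patches and changes nothing else. Each $X^c$ arises by two such steps from the string whose three nonzero runs have length $k-1$.

In both cases the multisets of patches agree, except that $X^1$ has $\alpha^{\times k}$ and $\beta^{\times k}$ where $X^0$ has two copies of $\gamma^{\times k}$. By (1), every channel $f$ satisfies
$$q_1\big(f(X^1)-f(X^0)\big)=\sigma(\bar w\alpha+b)+\sigma(\bar w\beta+b)-2\sigma(\bar w\gamma+b).$$
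If (2) fails, then $t\mapsto\sigma(\bar wt+b)$ is affine on $[\alpha,\beta]$ and the right side vanishes. This proves (a). For $\bar w=1$ and $b=-\gamma$ the right side is 1, which proves (b). ∎

### A.2 Proof of Lemma 2

The hypothesis remains true when $e$ is decreased. We may therefore split the key set into exactly $e$ nonempty parts $K_t$ of size at most $C$. Let $(X_t^0,X_t^1)$ be their locks at level $l-1$.

For $\mathbf c\in\{0,1\}^e$, form the word $X_1^{c_1}\cdots X_e^{c_e}$. In the non-overlapping case, append $k_l-e$ blank tiles. In the stride-one case, add $r_l$ blank tiles on each side. Let $Y^0$ concatenate the padded words with $|\mathbf c|$ even, and let $Y^1$ concatenate those with $|\mathbf c|$ odd. By the bound on $q_l$, both can be completed with blanks to level-$l$ tiles.

No patch meets two words, and all patches that meet a word belong to the window of the tile. For a channel $f$ of block $l$, let $H(\mathbf c)$ be the sum of its activations over the patches meeting word $\mathbf c$. The two tiles have equally many remaining patches, all blank. Hence
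$$q_l\big(f(Y^0)-f(Y^1)\big)=\sum_{\mathbf c\in\{0,1\}^e}(-1)^{|\mathbf c|}H(\mathbf c).\tag{3}$$

*Property (a).* If a key of $K_t$ is not held, then $F_{l-1}(X_t^0)=F_{l-1}(X_t^1)$. So $H$ does not depend on $c_t$, and (3) vanishes.

*Property (b).* Run the $e$ openers side by side, using at most $\sum_t|K_t|$ channels per block. Choose affine functions $\varphi_t$ with $\varphi_t(F_{l-1}(X_t^c))=c$. In block $l$, use one channel whose activation on a patch $(\mathbf z_1,\dots,\mathbf z_{k_l})$ is
$$\sigma\big(\varphi_1(\mathbf z_1)+\dots+\varphi_e(\mathbf z_e)-e+1\big).$$
On the patch that begins at the first letter of word $\mathbf c$, this equals $c_1\cdots c_e$. For any other patch meeting the word, the first $e$ entries miss some letter. Its contribution is then independent of some $c_t$ and cancels in (3). Thus (3) equals $(-1)^e\ne0$. ∎

### A.3 Proof of Lemma 3

A single key is handled by four applications of Lemma 2 with $e=1$. Otherwise, split the key set into nonempty parts $K_A,K_B$ of size at most $C$, with level-$l$ locks $(A^0,A^1)$ and $(B^0,B^1)$. Write $k=2r+1$.

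Let $Z_{uv}$ consist of $r$ blanks, then $A^uB^v$, then $q-r-2\ge r$ blanks. It is a level-$(l+1)$ tile. Define two strings of $2k$ such tiles:
$$S^0=Z_{00}^{\times(k-1)}\,Z_{11}Z_{00}\,Z_{00}^{\times(k-1)},\qquad S^1=Z_{00}^{\times(k-1)}\,Z_{01}Z_{10}\,Z_{00}^{\times(k-1)}.$$

A string of $q^3$ level-$(l+1)$ tiles is a level-$(l+4)$ tile if its first and last $r(1+q+q^2)$ tiles are blank. The number of positions between these margins is
$$q^3-(k-1)(1+q+q^2)\ge q^2+q+2\ge2k+q-1.$$
So $S^c$ fits there at $q$ consecutive offsets. Exactly $k+1\le q$ patches of block $l+2$ meet its two middle tiles. Choose an offset at which these patches belong to one pooling window. Use it for both strings and fill the rest with blanks, obtaining $Y^0$ and $Y^1$.

*Property (a).* If a key of $K_A$ is not held, then $Z_{1v}$ and $Z_{0v}$ have the same features. In that case $S^0$ and $S^1$ already agree at level $l+1$.

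If a key of $K_B$ is not held, the two middle pairs have the features of $Z_{10}Z_{00}$ and $Z_{00}Z_{10}$. In both strings, the $k+1$ patches meeting the middle then consist of one constant $Z_{00}$ patch and the $k$ patches obtained from it by replacing one entry with $Z_{10}$. All other patches agree position by position. So the feature maps agree at level $l+2$, and hence at level $l+4$.

*Property (b).* Run the two openers side by side, with distinguishing channels $f_A$ and $f_B$. By (a), the opener for $K_A$ holds all keys of $K_A$. It has at most $|K_A|$ first-block channels, so it holds no key of $K_B$. Hence $f_A(B^0)=f_A(B^1)$, and likewise $f_B(A^0)=f_B(A^1)$.

Copy both channels through block $l+1$ with identity filters. On $Z_{uv}$, the pooled copies are nonconstant functions of $u$ alone and of $v$ alone. Thus affine functions $\varphi_A,\varphi_B$ of them recover $u,v$.

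In block $l+2$, apply $\sigma(\varphi_A+\varphi_B-1)$ to the central entry of each patch. It equals $uv$ on $Z_{uv}$, so its sum over the $q^3$ positions is larger by one on $Y^0$ than on $Y^1$. Copy this channel through the next two blocks. The resulting values differ by $q^{-3}$. The new blocks use at most $2\le|K_A|+|K_B|$ channels each. ∎

### A.4 Proofs of Lemma 4 and Theorem 3

**The samples.** Since $2\le T+1\le(N-1)C$, we can partition the keys $[T+1]$ into nonempty sets $K_1,\dots,K_n,K_*$ of size at most $C$, with $1\le n\le N-2$. Take level-$L$ locks for them. Each input consists of one blank tile, then
$$X_1^{c_1}\cdots X_n^{c_n}X_*^{c_*},$$
then $P-n-2\ge1$ blank tiles. There are $n+2$ samples:

- $\mathbf x_0$ has all bits zero, and label 0.
- $\mathbf x_*$ has only $c_*=1$, and label 1.
- For $i\in[n]$, $\mathbf x_i$ has only $c_i=c_*=1$, and label 1.

A nonblank tile exists, so $\rho_L<Q_L$. Padding therefore affects only the first and last level-$L$ cells. These see only zero pixels and agree on all samples. Every other cell has the features $F_L$ of its tile.

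**The barrier.** Let $\Omega$ be the set of parameters holding all keys of $K_1\cup\dots\cup K_n$. Let $\Omega_*$ be the set holding all keys of $K_*$. Both sets are open. They are disjoint, because $T$ channels cannot hold $T+1$ keys.

Write $\mathcal L=(n+2)R$ for the total loss, and put
$$\lambda_2=\min_o\,[\ell(o,0)+\ell(o,1)],\qquad\lambda_3=\min_o\,[\ell(o,0)+2\ell(o,1)].$$
These equal $1/2$ and $2/3$ for the squared loss, and $\log4$ and $\log(27/4)$ for cross-entropy. In both cases $0<\lambda_2<\lambda_3$.

Outside $\Omega_*$, property (a) gives $o(\mathbf x_0)=o(\mathbf x_*)$. Outside $\Omega$, it gives $o(\mathbf x_i)=o(\mathbf x_*)$ for some $i\in[n]$. Hence
$$\mathcal L\ge\lambda_2\ \text{ on }\Omega,\qquad\mathcal L\ge\lambda_3\ \text{ outside }\Omega\cup\Omega_*.\tag{4}$$
By connectedness, a path that starts in $\Omega$ and leaves it contains a point outside $\Omega\cup\Omega_*$.

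**A point behind the barrier.** Run the openers for $K_1,\dots,K_n$ side by side, and set unused parameters to zero. This takes at most $T$ channels per block. By (a), the resulting network lies in $\Omega$. One hidden neuron can compute $h=c_1+\dots+c_n$, which is 0 or 1 on each sample.

For the squared loss, take $o=(1+h)/2$. Then $\mathcal L=\lambda_2$, so this point is a local minimum by (4) and the openness of $\Omega$. For cross-entropy, take $o=\kappa h$ with $\kappa$ large enough that $\mathcal L<\lambda_3$.

In either case call the point $\theta$. Its path component in $\{R\le R(\theta)\}$ stays in $\Omega$, where $\mathcal L\ge\lambda_2$.

**The global infimum.** With the opener for $K_*$, one hidden neuron can compute the label $c_*$. The output $o=c_*$ has zero squared loss. The cross-entropy of $o=\kappa(2c_*-1)$ tends to zero as $\kappa\to\infty$. So the component above is a spurious valley, which proves Lemma 4.

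**Theorem 3.** In both architectures, Lemma 1 and Lemma 2 with $e=2$ give capacity $T=2^{L-1}$. Use the construction above with $n=1$, $K_1=[T]$ and $K_*=\{T+1\}$. The opener for $K_*$ has width one, and $R(\theta)=\lambda_2/3=1/6$. A path to a smaller risk must leave $\Omega$, so it contains a point outside $\Omega\cup\Omega_*$. There all three outputs are equal and $R\ge\lambda_3/3=2/9$. ∎

### A.5 Proof of Lemma 5

Start with the support of $\mu$. While more than one point remains, choose a coordinate that is not constant on the remaining points. Keep only the points having a least frequent value among those that occur. Each step at least halves the set.

After at most $\lfloor\log_2n\rfloor$ steps one point remains, and no other support point agrees with it on all chosen coordinates. So the marginal $\nu$ of $\mu$ on these coordinates is nonzero.

Choose $\mathbf w$ so that $\mathbf w\cdot\mathbf z$ takes distinct values on the support of $\nu$. Choose $b$ so that $\varphi(\mathbf z)=\mathbf w\cdot\mathbf z+b$ is positive at exactly one point of that support. Then $\sum\mu\,\sigma(\varphi)=\sum\nu\,\sigma(\varphi)$, and the second sum has exactly one nonzero term. ∎

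### A.6 Proof of Lemma 6

**(i)** Fix a level $l$ and a network separating $\mathbf x$ and $\mathbf x'$. A level-$j$ *site* is a pair consisting of one of these two inputs and a level-$j$ cell. To represent padding, add a dummy site at which all channels are zero. We regard channels as functions on this finite set.

Let $G_l$ be the set of level-$l$ channels of the given network. For $j>l$, let $G_j$ be the set of all possible block-$j$ channels that read at most $d_j$ members of $G_{j-1}$.

*Claim.* If all members of $G_j$ agree at two sites, then so do all level-$j$ channels of the given network.

This is clear for $j=l$. Let $j>l$, and take two distinct sites at which $G_j$ agrees. Neither is the dummy site, because the channel with zero filter and bias one belongs to $G_j$.

Choose $g_1,\dots,g_M\in G_{j-1}$ that distinguish every pair of sites distinguished by $G_{j-1}$. Represent a patch by the point of $(\mathbb R^{k_j})^M$ whose $t$-th coordinate lists the values of $g_t$ on it. Each of our two sites gives a multiset of $q_j$ such points.

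Suppose the multisets differ. The difference of their multiplicity functions is supported on at most $2q_j$ points. Lemma 5 then gives a member of $G_j$ that distinguishes the two sites, a contradiction.

The patches of the two windows can therefore be matched so that corresponding entries agree on all of $G_{j-1}$. By induction, they agree on the level-$(j-1)$ channels of the given network. Equation (1) proves the claim.

It follows that some member of $G_L$ separates $\mathbf x$ and $\mathbf x'$. Unfolding its definition gives a tree with at most $\prod_{i>j}d_i$ channels at each level $j\ge l$. This is the required separator.

**(ii)** If two inputs are separated, some level-$l$ channel has different feature maps on them. It suffices to pass such a difference through one block using one channel.

Let the block have $k=2r+1\ge q$ and $n$ input cells, where $q$ divides $n$. Let $\delta\ne0$ be the difference of the two feature maps, extended by zero. Consider the $k$ filters with a single weight equal to one, all other weights zero, and zero bias. Their inputs are nonnegative, so ReLU has no effect.

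Suppose none of them produces a difference. Then $\delta$ sums to zero on every pooling window shifted by any $t\in\{-r,\dots,r\}$. Since $2r+1\ge q$, these shifts give all intervals of length $q$ in $\{1-r,\dots,n+r\}$. On this range, $\delta$ is thus $q$-periodic with zero sum over a period.

Now $\delta$ vanishes at $1-r,\dots,0$ and at $n+1,\dots,n+r$. Since $2r\ge q-1$, these positions cover at least $q-1$ residues modulo $q$. The zero sum forces any remaining residue to vanish too. So $\delta=0$, a contradiction. ∎

### A.7 Proof of Lemma 7

A *unit* is a channel or a neuron of the fully connected hidden layer. A set of units is a *working set* if no nonzero weight leads from a unit outside it to a unit inside it or to the output. We use three facts.

- The incoming weights and biases of units outside a working set can be moved continuously to any values without changing the output.
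- If two output layers give the same training outputs, so does every point on the segment between them. We call this move a *switch*.
- Given at most $N$ feature vectors, $N-1$ ReLU neurons and an affine output can realize any targets that agree on equal vectors. To see this, project the distinct vectors to distinct numbers $t_1<\dots<t_p$ and use the neurons $\sigma(t-t_a)$ for $a<p$.

**Step 1: free the hidden layer.** Regard hidden neurons as vectors of values on the training set. At most $N-1$ of them, together with the constant vector, span all of them. After a switch, the output reads only these. They form a working set together with all channels.

**Step 2: free the blocks from the top down.** For $l=L,L-1,\dots,1$, assume that we have a working set consisting of

- all channels at levels up to $l$,
- at most $(N-1)D_j$ channels at each level $j$ with $l<j\le L$, and
- at most $N-1$ hidden neurons.

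Choose separators based at level $l$ one at a time. Whenever two samples have different current outputs but agree on the top channels of all chosen separators, add a separator for them. Each addition strictly refines the partition of the samples induced by these top channels. We stop with $m\le N-1$ separators and at least $m+1$ classes. The current output is constant on each class.

At each level $j>l$, at least $(N-1)D_j$ channels lie outside the working set. Install the new channels of the separators there. Use $N-1$ idle hidden neurons, reading only the top channels of the separators, to reproduce the current training outputs. Then switch to them.

The separators, these hidden neurons, and all channels below level $l$ form a new working set. It has at most $mD_j$ channels at each level $j\ge l$, so the induction continues.

After the case $l=1$, the working set consists of $m$ separators based at level 1 and at most $N-1$ hidden neurons. The separators induce at least $m+1$ classes.

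**Step 3: add the missing separators.** Suppose two samples in one class have different outputs under $\theta^*$. Then there are at most $N-1$ classes, so $m\le N-2$. At each level $j$, including $j=1$, at least $T_j-mD_j\ge D_j$ channels are idle.

Extract from $\theta^*$ a separator for this pair based at level 1. Install it in idle channels, including its first-block filters, and add it to the working set. This raises $m$ by one and the number of classes by at least one. Repeat until the outputs of $\theta^*$ are constant on each class.

**Step 4: descend.** Install $N-1$ idle hidden neurons from which an output layer can reproduce the training outputs of $\theta^*$. No move so far has changed the risk. The risk is convex along the segment from the current output layer to this new one. Follow the segment until the risk reaches its minimum on it. The risk is non-increasing along this path and ends at a value at most $R(\theta^*)$. ∎
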